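# Selection of minimizers by nonmonotone Direct Search Methods for box-constrained mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper determines the minimizer at which a nonmonotone Direct Search Method stops, in the limit of a small stepsize $\tau$. The method polls at random and accepts any point below an upper bound, which falls by $\sigma(\tau)$ per iteration. We consider continuous, piecewise smooth functions on a mixed-integer box, with no plateaus and finitely many components of local minimizers. If $\sigma(\tau)=o(\tau^2)$ and the initial bound avoids finitely many values, the final point follows an explicit law on the local minimizers: whenever the level set splits, each part is chosen with probability proportional to its volume. Coordinate directions suffice, even for nonsmooth functions. The condition on $\sigma$ is necessary for the law to hold on this class. If instead $\tau^2\ll\sigma(\tau)\ll\tau$, the problem is smooth and continuous, and Householder directions are redrawn at each trial, the method stops where steepest descent does, provided that the latter reaches a strict local minimizer within the interior of the box.

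**Keywords** Nonmonotone · Direct Search Methods · Mixed-integer variables · Forcing function · Level sets · Derivative free

## 1 Introduction

Nonmonotone Direct Search Methods (DSMs) compare a trial point with an upper bound $\varphi$ of the current function value. García Palomares [8] gives a general framework for solving

$$\underset{(x;z)\in\mathcal F}{\text{minimize}}\ g(x;z),\qquad \mathcal F=B\times Z, \tag{1}$$

where $B\subset\mathbb R^n$ is a compact box with nonempty interior and $Z\subset\mathbb Z^p$ is finite. In that framework a step of length $\tau$ lowers $\varphi$ by at least $\sigma(\tau)$. One motivation is the hope of escaping from nearby local minimizers, but the theory only concerns stationarity. We ask: *which minimizer is selected, and with what probability?*

We study an implementation that lowers $\varphi$ as little as possible and polls at random until it is blocked. The answer depends on a feature peculiar to [8]. Its forcing functions satisfy $\sigma(\tau)=o(\tau^2)$, a condition used there to detect negative curvature. A random walk needs about $\tau^{-2}$ steps to cross a level set, and meanwhile $\varphi$ falls by $\sigma(\tau)/\tau^2$. The same condition therefore decides whether the iterates have time to spread over the level set. Under the assumptions of Sect. 2, and as $\tau\to0$, we prove the following.

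- If $\sigma=o(\tau^2)$, the final point approaches a local minimizer, with probabilities given by a product of volume ratios (Theorem 1). No weaker condition on $\sigma$ yields this law for all such functions (Proposition 2).
- If $\tau^2\ll\sigma\ll\tau$, for smooth problems with continuous variables and redrawn Householder directions, the method stops at the strict local minimizer reached by an interior steepest descent curve. A large initial bound does not help (Theorem 2).
- For a sum of $n$ copies of a multimodal Morse function with one global minimizer, and a large initial bound, the limit probability of stopping at the global minimizer tends to 1 exponentially in $n$ in the first regime. In the second it tends to 0 exponentially, from a uniformly random start (Theorem 3).

The authors in [5] obtain for a nonmonotone DSM the same order of complexity as for monotone ones, and they leave open the geometries on which nonmonotonicity has a provable advantage. Convergence results for nonsmooth functions usually rest on dense sets of directions [2], or on a covering step when local minimality is sought [1]. Theorem 1 gives local minimality with $2n$ fixed directions, although only as a limit in probability.

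The acceptance rule is essentially that of Dueck's great deluge heuristic [7]. The idea that a sampler follows the volume of level sets is not ours. Pure adaptive search [14] and nested sampling [12] postulate uniform samples in those sets, and reference [3] assumes that modes receive new points in proportion to their mass. Capture probabilities governed by phase areas are known in slowly perturbed mechanical systems [11]. Selection laws for simulated annealing [9, 13] concentrate on global minimizers and are of a different kind. To our knowledge, neither the volume law nor its threshold has been proved for a DSM. The main difficulty is that the falling bound pushes the iterate, and near a kink it can block the iterate far from any minimizer.

The paper is organized as follows. Section 2 describes the level sets and the algorithm. Section 3 proves the volume law, Sect. 4 deals with larger forcing functions, and Sect. 5 gives examples.

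**Notation**

- $w=(x;z)$, superscripts denote components, and $L(c)=\{w\in\mathcal F:g(w)<c\}$. When $p=0$ we write $f(x)$ for $g$.
- $|S|$ is the volume of $S$: Lebesgue measure in $x$ and counting measure in $z$.
- $\|\mu\|$ is the total variation norm of a measure.
- $\sigma$ stands for $\sigma(\tau)>0$. Limits are taken as $\tau\to0$ unless stated otherwise.
- $K$ and $\kappa$ are positive constants that do not depend on $\tau$. The value of $K$ may change from line to line.
- $\mathbb E_j$ and $\mathbb P_j$ are conditioned on the first $j$ iterations.

## 2 Preliminaries

The basic assumptions are:

**A1:** $g$ is continuous, and the set of local minimizers of each $g(\cdot;z)$ on $B$ has finitely many connected components.

**A2:** There is an open set $R\subset\operatorname{int}B$ of full measure with the following property. Near each point of $R$, every $g(\cdot;z)$ is $C^2$ with nonzero gradient, and any two of these functions are either identical or nowhere equal.

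By cell decomposition [6], both hold if $g$ is continuous and semialgebraic, or definable in an o-minimal structure, and no $g(\cdot;z)$ is constant on an open set. By **A2**, every set $\{g=c\}$ has volume zero.

We fix a finite set $V\subset\mathbb Z^p$ of integer moves, with $V=-V$ and $0\in V$. When $p=0$, $V=\{0\}$.

**Definition 1** Two points are *linked at level $c$* if they are joined by a finite chain of continuous paths in $L(c)$ and of moves $(x;z)\to(x;z+v)$, $v\in V$, with both ends in $L(c)$. The equivalence classes are the *wells* at level $c$.

A well is open in $\mathcal F$ and closed in $L(c)$, so $g$ attains its minimum on it.

**Lemma 1** *Under* **A1** *there is a finite set $\Gamma$ such that, if $a<b$ and $[a,b)\cap\Gamma=\emptyset$, each well at level $b$ contains exactly one well at level $a$.*

*Proof* A function on $B$ has countably many local minimum values, so $g$ is constant on each component in **A1**. Pick one point in each component. Every well contains a local minimizer, hence its whole component, hence a picked point. For two picked points, possibly equal, the set of levels at which they are linked is empty or an open half-line. Let $\Gamma$ consist of the endpoints of these half-lines. The picked points then have the same links at levels $a$ and $b$. □

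**Definition 2** A well $C$ at level $c$ is *terminal* if $C\cap L(a)$ is a well or is empty for every $a\le c$. The set $M=\arg\min_Cg$ is then a *sink*.

There are finitely many sinks, and they are compact and disjoint. The wells that contain $M$ shrink to $M$ as their level decreases to $g(M)$.

**Lemma 2** *If $(x^*;z^*)$ belongs to a sink, then $g(x^*;z^*)\le g(x;z^*+v)$ for all $v\in V$ and all $x$ near $x^*$ with $(x;z^*+v)\in\mathcal F$.*

*Proof* For $x$ near $x^*$ we have $(x;z^*)\in C$. Hence $(x;z^*+v)$ is either in $C$ or outside $L(c)$. □

Let $W$ be a well at level $c\notin\Gamma$, or a sink with value $c$. For $b>c$ let $W^b$ be the well at level $b$ that contains $W$. For $\gamma>c$ put $W^{\gamma+}=W^b\cap L(\gamma)$, with $b$ slightly above $\gamma$. This is the union of the wells that merge with $W^\gamma$ just above $\gamma$.

Let $C_0$ be the well at the initial level $\varphi_0\notin\Gamma$ that contains the starting point. For $W\subset C_0$ we define

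$$\omega(W)=\prod_{\gamma\in\Gamma,\ c<\gamma<\varphi_0}\frac{|W^\gamma|}{|W^{\gamma+}|}. \tag{2}$$

As the level crosses $\gamma\in\Gamma$ downwards, a well either vanishes in a sink or shares its weight among its parts. Hence the weights of the sinks in $C_0$ add up to 1.

### 2.1 The search directions

The random unit direction $d$ is generated in one of two ways.

**D1:** $d$ is uniform on $\{\pm d_1,\dots,\pm d_n\}$, for a fixed orthonormal basis. This covers coordinate search and any fixed Householder matrix.

**D2:** $n\ge2$ and $d=\pm(I-2uu^T/u^Tu)e_j$. The vector $u\in[-1,1]^n$, the index $j$ and the sign are uniform and independent, and they are redrawn at each trial. These are the directions of [8, Algorithm 2] without its safeguards.

In both cases $d$ is symmetric and $\mathbb E\,dd^T=I/n$. With probability $1/2$ a *move* is $(\tau d;0)$. Otherwise it is $(0;v)$, with $v$ uniform on $V$. We write $\tau\zeta$ for the $x$-part of a move.

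We use a reference measure $m$ on $\mathcal F$. Under **D2** it is the volume. Under **D1** it gives mass $\tau^n$ to each point whose $x$-part lies on the lattice $x_0+\tau\sum_j\mathbb Zd_j$, and it converges weakly to the volume.

**Lemma 3**

*(a) Under* **D2***, $d$ has a density on the sphere. The law of a sum of four independent copies dominates a positive multiple of Lebesgue measure on a ball around $0$.*

*(b) Let $N=\lfloor s/\tau^2\rfloor$ with $s>0$ fixed, and let $\zeta_1,\dots,\zeta_N$ be independent copies of $\zeta$. Apart from a mass $o(1)$, the law of $\tau(\zeta_1+\dots+\zeta_N)$ has a density bounded by $K$ under* **D2***. Under* **D1** *its atoms are at most $K\tau^n$.*

*Proof* (a) If $u/\|u\|=e_j\cos\vartheta+e\sin\vartheta$, with $e$ a unit vector orthogonal to $e_j$, then $d=\mp(e_j\cos2\vartheta+e\sin2\vartheta)$. So $d$ has a density. Addition of two unit vectors is a submersion outside a null set, so the sum of two copies has an even density $q$. The convolution of $\min(q,1)$ with itself is continuous and positive at $0$.

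(b) Under **D1** this is the usual $O(N^{-n/2})$ bound for a lattice walk. Under **D2** we group the terms by four. By (a), each group is uniform on a small cube with a fixed positive probability. With probability $1-o(1)$ a fixed fraction of the groups are of this kind, and their sum has density $O(N^{-n/2})$. □

### 2.2 The essential algorithm

```
[ŵ] = LEVELSEARCH(w_0, φ_0, τ)
Input: w_0 ∈ F, φ_0 ≥ g(w_0), τ > 0
.......................................................
     w = w_0
     FOR k = 1, 2, ...
1      φ_k = φ_{k-1} − σ(τ),   A_k = {w' ∈ F : g(w') ≤ φ_k}
2      IF (a move from w lands in A_k with probability 0) RETURN w
       REPEAT
3a        draw a move ξ
3b        IF (w + ξ ∈ A_k)  w = w + ξ
       UNTIL (w ∈ A_k)
4      w_k = w
     END-FOR
```
**Algorithm 1** A nonmonotone DSM with a fixed stepsize.

If $w_{k-1}\in A_k$, iteration $k$ makes exactly one trial. Otherwise we say that the iteration is *forced*. Line 2 can only hold in a forced iteration, because $0\in V$; the algorithm is then *blocked*. This happens after $O(1/\sigma)$ iterations, and we set $w_k=\hat w$ from then on.

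Under **D1**, Line 2 is a finite test, and for $p=0$ Algorithm 1 is one way to meet conditions (16) of [8]. Under **D2** the test is not finite, and $\hat w$ is simply the last point ever accepted.

Let $P_k$ be the transition kernel of iteration $k$, and let $P_{k,l}=P_{k+1}\cdots P_l$.

**Lemma 4** *Let $g$ be continuous, let $C$ be a well at level $b$, and let $c<b$. For small $\tau$, no move between two points of $\{g\le c\}$ leaves $C$. Let $m_k$ be the restriction of $m$ to $C\cap A_k$. If $\varphi_k\le c$, then $P_k$ is reversible with respect to $m_k$. If moreover* **A2** *holds and $\varphi_k\to a$, then $\|m_k\|\to|C\cap L(a)|$.*

*Proof* By uniform continuity, a segment of length $\tau$ with ends in $\{g\le c\}$ lies in $L(b)$. From a point of $A_k$ the iteration makes one symmetric trial and rejects it if it leaves $A_k$; this gives reversibility. The last claim follows from the weak convergence of $m$ and from $|\{g=a\}|=0$. □

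Let $\rho_j=1$ if iteration $j+1$ is forced. Otherwise let $\rho_j$ be the conditional probability that it draws a continuous move and rejects it.

**Lemma 5** *Let $\sigma=o(\tau)$, and let $f$ be $C^2$ with nonzero gradient near a compact set $U\subset\operatorname{int}B$. Suppose that $w_j\in A_j$ and $x_j\in U$, and that either $\rho_j=0$ or $g(\cdot;z_j)=f$ near $U$. For small $\tau$, iteration $j+1$ is not blocked, and $\Delta_j=f(x_{j+1})-f(x_j)$ satisfies*

$$\|\mathbb E_j[x_{j+1}-x_j]\|\le\tau\rho_j,\qquad \mathbb E_j\Delta_j\le K\tau^2-\kappa^2\tau\rho_j,\qquad \mathbb P_j(\Delta_j\le-\kappa\tau)\ge\kappa. \tag{3}$$

*If $\rho_j=0$, then $|\mathbb E_j\Delta_j|\le K\tau^2$.*

*Proof* Let $\Delta=f(x_j+\tau\zeta)-f(x_j)=\tau\nabla f(x_j)^T\zeta+O(\tau^2)$. The variable $\nabla f(x_j)^T\zeta$ is bounded and symmetric, with variance bounded away from zero. Hence $\mathbb E\Delta=O(\tau^2)$, and both $\mathbb P(\Delta\ge\kappa\tau)$ and $\mathbb P(\Delta\le-\kappa\tau)$ are at least $\kappa$. This settles the case $\rho_j=0$.

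In any other unforced iteration, a continuous move is rejected exactly when $\Delta>y$, where $y=\varphi_{j+1}-f(x_j)\ge0$. Two nondecreasing functions of $\Delta$ are positively correlated, so

$$\mathbb E[\Delta\mathbf 1_{\Delta>y}]\ge\rho_j\,\mathbb E\max(\Delta,0)\ge\kappa^2\tau\rho_j.$$

This gives (3). In a forced iteration, all acceptable moves have $\Delta\le0$, and all moves with $\Delta\le-\kappa\tau<-\sigma$ are acceptable. Again (3) follows. □

## 3 Mixed integer optimization with $\sigma(\tau)=o(\tau^2)$

In this section **A1**, **A2** and $\sigma=o(\tau^2)$ hold, with either **D1** or **D2**. We put $T=\lceil1/(\tau\sqrt\sigma)\rceil$, so that

$$\tau^2T\to\infty,\qquad\sigma T\to0. \tag{4}$$

In Lemmas 6–8, $C$ is a well at level $b$, the index $k=k(\tau)$ satisfies $\varphi_k\to c<b$, and $C\cap L(c)$ is a single well. We write $\pi_j=m_j/\|m_j\|$.

### 3.1 Loss of memory

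**Lemma 6** *If $0\le\mu\le Km_k$ and $T\le N\le3T$, then $\big\|\mu P_{k,k+N}-\|\mu\|\pi_{k+N}\big\|\to0$.*

*Proof* Let $u_k=d\mu/dm_k$, and let $u_j=P_ju_{j-1}$ on $C\cap A_j$. Then $0\le u_j\le K$. Reversibility gives

$$(u_{j-1}m_{j-1})P_j\ge(u_{j-1}m_j)P_j=u_jm_j,$$

so $\mu P_{k,j}\ge u_jm_j$. For $j\le k+3T$ the missing mass is at most $K(\|m_k\|-\|m_j\|)$, which is $o(1)$. Also, $\int|u_j-\alpha|\,dm_j$ is nonincreasing in $j$ for every constant $\alpha$. It therefore suffices to find an index between $k$ and $k+T$ at which $u_j$ is close to a constant in $L^1(m_j)$.

The integral against $m_j$ of the variance of $u_{j-1}$ under $P_j(w,\cdot)$ equals

$$\int u_{j-1}^2\,dm_j-\int u_j^2\,dm_j\le\int u_{j-1}^2\,dm_{j-1}-\int u_j^2\,dm_j.$$

The right side telescopes. Moreover, $P_j(w,\cdot)$ has an atom of mass at least $1/(2\#V)$ at $w$. Hence, for some $j\in(k,k+T]$, the function $u=u_{j-1}$ satisfies

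$$\iint(u(w')-u(w))^2\,P_j(w,dw')\,m_j(dw)\le K/T=o(\tau^2). \tag{5}$$

Let $O$ be the set of points of $C\cap L(c)$ with $x\in\operatorname{int}B$. Fix $z$ and a closed ball of radius $r$ in the $z$-section of $O$. For small $\tau$ this ball lies in $A_j$. Let $e(d)$ be the $L^2(m)$ norm of $u(\cdot+\tau d)-u$ on the concentric ball of radius $r/2$. By (5), $\mathbb E\,e(d)=o(\tau)$.

Let $U$ be a concentric ball whose radius is a small multiple of $r$. If $y$ is a sum of at most $r/(4\tau)$ steps $\tau d_i$, the triangle inequality gives

$$\|u(\cdot+y)-u\|_{L^2(U,m)}\le\sum_i e(d_i).$$

Under **D1**, every difference of two lattice points of $U$ is such a sum. Under **D2** we take $y=\tau\lfloor r/(16\tau)\rfloor(d_1+\dots+d_4)$, with independent directions, and apply Lemma 3(a). In both cases

$$\iint_{U\times U}|u(x;z)-u(x';z)|\,m(dx)\,m(dx')\to0.$$

Cover $O$ by countably many such balls. Any sequence $\tau\to0$ has a subsequence along which $u$ converges in $L^1(m)$ to a constant on each ball. The constants agree on overlapping balls. By (5), they also agree across integer moves within $O$. Any two points of $O$ are linked within $O$, since a chain can be moved off $\partial B$ by a slight contraction of $B$. So there is a single constant. As $u$ is bounded and $O$ has full volume in $C\cap L(c)$, the claim follows. □

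A point $x$ is called *$\beta$-clear* if $\operatorname{dist}(x,\partial B)\ge\beta$ and $|g(x;z)-c|\ge\beta$ for all $z\in Z$.

**Lemma 7** *Start at index $k$ from a point $w_k\in C\cap A_k$ with $x_k\to\bar x$. Suppose that $\bar x\in R$, or that $\bar x$ is $\beta$-clear for some $\beta>0$. For each $\epsilon>0$ there is $\beta>0$ such that, for small $\tau$ and with probability at least $1-\epsilon$, the algorithm reaches a $\beta$-clear point within $T$ iterations without being blocked.*

*Proof* We may assume that $\bar x\in R$ and that $f=g(\cdot;z_0)$ satisfies $f(\bar x)=c$ for some $z_0$; otherwise $x_k$ is already clear. By **A2** there is a closed ball $U\subset R$ of radius $r$ around $\bar x$, near which each $g(\cdot;z)$ either equals $f$ or stays away from $c$.

Put $Y_j=\varphi_j-f(x_j)$. Let $\theta$ be the first index $j\ge k$ at which $|Y_j|\ge2\beta$, or $x_j\notin U$, or $j=k+T$. Lemma 5 applies for $k\le j<\theta$. If $Y_j<0$, then $g(\cdot;z_j)$ stays well below $c$ on $U$, so $\rho_j=0$. Since $Y_{j+1}-Y_j=-\sigma-\Delta_j$, for either sign of $Y_j$ we obtain

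$$\mathbb E_j[Y_{j+1}^2-Y_j^2]\ge-4\beta(K\tau^2+\sigma)+\kappa(\kappa\tau-\sigma)^2\ge\tfrac12\kappa^3\tau^2,$$

provided that $\beta$ and $\tau$ are small. As $|Y_\theta|\le3\beta$, it follows that $\tau^2\,\mathbb E(\theta-k)\le K\beta^2$, with $K$ independent of $\beta$. By (4), $\mathbb P(\theta=k+T)\to0$.

We have $|f(x_\theta)-f(x_k)|\le4\beta$. Summing the second inequality in (3) gives $\tau\,\mathbb E\sum_{k\le j<\theta}\rho_j\le K\beta$. We now split $x_\theta-x_k$ into its drift and its martingale part:

$$\mathbb E\|x_\theta-x_k\|\le\tau\,\mathbb E\sum_{k\le j<\theta}\rho_j+\tau\sqrt{\mathbb E(\theta-k)}\le K\beta.$$

So $\mathbb P(x_\theta\notin U)\le K\beta/r$. In the remaining event $|Y_\theta|\ge2\beta$, and $x_\theta$ is $\beta$-clear. □

**Lemma 8** *Under the hypotheses of Lemma 7, $\|P_{k,k+3T}(w_k,\cdot)-\pi_{k+3T}\|\to0$.*

*Proof* Fix $\epsilon$, and condition on the index $\theta\le k+T$ and on the $\beta$-clear point given by Lemma 7. There is a radius $r$, depending only on $\beta$, such that within distance $r$ of that point no iteration is forced and every continuous move is accepted. Until it leaves this ball, $x_j$ is a free walk with steps $\tau\zeta$.

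Take $N=\lfloor\epsilon r^2/\tau^2\rfloor$. By Kolmogorov's inequality, the walk leaves the ball within $N$ steps with probability at most $\epsilon$. By Lemma 3(b), the law of $w_{\theta+N}$ is bounded by $Km_{\theta+N}$, apart from a mass $\epsilon+o(1)$. Since $N=o(T)$, between $T$ and $3T$ iterations remain, and Lemma 6 applies. That lemma holds for every sequence of data, so it is uniform in the conditioning. The upper limit of the norm is thus $O(\epsilon)$. □

### 3.2 The volume law

Let $Q\subset R$ be compact. By sequential compactness, Lemma 8 is uniform over starting points with $x_k\in Q$, and over levels in a compact interval on which its hypotheses hold.

**Proposition 1** *Let $C$ be a well at level $b$, let $a<c<b$, and let $[a,b)\cap\Gamma=\emptyset$. If $\varphi_k\to c$ and $\varphi_l\to a$, then $\|\pi_kP_{k,l}-\pi_l\|\to0$.*

*Proof* Let $\lambda_j=m_j-m_{j+1}\ge0$. Since $\pi_{j+1}P_{j+1}=\pi_{j+1}$,

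$$\pi_kP_{k,l}-\pi_l=\sum_{j=k}^{l-1}(\pi_j-\pi_{j+1})P_{j,l},\qquad \pi_j-\pi_{j+1}=\frac{\lambda_j-\|\lambda_j\|\pi_{j+1}}{\|m_j\|}. \tag{6}$$

The denominators are bounded away from zero. The last $3T$ terms contribute at most $K(\|m_{l-3T}\|-\|m_l\|)=o(1)$.

Choose a compact $Q\subset R$ such that $S=(B\setminus Q)\times Z$ has $m(S)\le\epsilon$ for small $\tau$. By Lemma 8 there is $\eta=o(1)$ such that every positive measure $\lambda$ on $C\cap A_j$, with $k\le j\le l-3T$, satisfies

$$\big\|\lambda P_{j,j+3T}-\|\lambda\|\pi_{j+3T}\big\|\le\eta\|\lambda\|+2\lambda(S).$$

We apply this to $\lambda_j$ and to $\|\lambda_j\|\pi_{j+1}$, which have the same mass. Markov kernels do not increase the norm, so term $j$ of (6) has norm at most $K[(\eta+\epsilon)\|\lambda_j\|+\lambda_j(S)]$. Each point leaves the level set only once, that is, $\sum_j\lambda_j\le m$. The sum of these bounds is therefore $O(\eta+\epsilon)$. □

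**Theorem 1** *Let* **A1**, **A2** *hold, let $\sigma(\tau)=o(\tau^2)$, and let the directions obey* **D1** *or* **D2***. Suppose that $x_0\in\operatorname{int}B$, that $\varphi_0>g(w_0)$, and that $\varphi_0$ lies outside the finite set $\Gamma\cup\{g(x_0;z):z\in Z\}$. Then, for every sink $M\subset C_0$ and every small $\epsilon>0$,*

$$\lim_{\tau\to0}\mathbb P\big(\operatorname{dist}(\hat w,M)<\epsilon\big)=\omega(M).$$

*These limits add up to $1$.*

*Proof* Let $k(c)$ be the first index with $\varphi_k\le c$. For a well $W\subset C_0$ at a level $c<\varphi_0$, $c\notin\Gamma$, let $\pi[W]$ be the normalized restriction of $m$ to $W^b\cap A_{k(c)}$, with $b$ slightly above $c$. We claim that

$$\text{the law of }w_{k(c)}\text{ dominates }\omega(W)\,\pi[W],\text{ up to a measure of norm }o(1). \tag{7}$$

We use induction on the number of points of $\Gamma$ in $(c,\varphi_0)$. If there are none, (7) follows from Lemma 8 with $k=0$ and from Proposition 1.

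Otherwise let $\gamma$ be the least such point. For small $\eta>0$ put $W'=W^{\gamma+\eta}$ and $W''=W^{\gamma-\eta}$. By induction, (7) holds for $W'$. The inequality $m_{j-1}P_j\ge m_jP_j=m_j$ is valid at all levels, including those in $\Gamma$. Iterating it and using Lemma 4, we get

$$\pi[W']\,P_{k(\gamma+\eta),\,k(\gamma-\eta)}\ge\Big(\frac{|W''|}{|W'|}-o(1)\Big)\pi[W''].$$

Proposition 1, applied in the well $W^\gamma$, carries $\pi[W'']$ to $\pi[W]$ with error $o(1)$. As $\eta\to0$, the ratio $|W''|/|W'|$ tends to $|W^\gamma|/|W^{\gamma+}|$. This proves (7).

Now take $g(M)<c<b$, with $b$ so close to $g(M)$ that $M^b$ lies within $\epsilon$ of $M$ and $\omega(M^c)=\omega(M)$. By (7) and Lemma 4, $\hat w\in M^b$ with probability at least $\omega(M)-o(1)$. For small $\epsilon$ the events in the statement are disjoint, and the weights add up to 1. So all the lower bounds are limits. □

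**Remark 1** The law does not depend on the starting point within $C_0$, on the choice of **D1** or **D2**, or on $\sigma$. It does not favor depth as such. For a double well in one variable, the two probabilities are proportional to the widths of the wells at the height of the barrier.

**Remark 2** By Lemma 4, the theorem is unchanged if the search continues after blocking with smaller stepsizes and a nonincreasing bound.

The method in [8] also stores its best iterate. This behaves differently, because the walk has time to explore all of $C_0$.

**Corollary 1** *Under the hypotheses of Theorem 1, $\min_kg(w_k)\to\min_{C_0}g$ in probability.*

*Proof* By Lemma 4 the iterates stay in $C_0$. The set of points of $C_0$ with $g<\min_{C_0}g+\epsilon$ occupies a fraction $\alpha>0$ of its volume. Fix $J$ and $\epsilon'$. Apply Lemma 8 at the indices $0,3T,6T,\dots$, with a compact $Q\subset R$ that misses a fraction less than $\epsilon'$ of $C_0$. The probability that $w_{3T},\dots,w_{3JT}$ all avoid that set is at most $(1-\alpha/2)^J+J\epsilon'+o(1)$. Let $\epsilon'\to0$ and then $J\to\infty$. □

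## 4 Larger forcing functions

In this section $p=0$.

### 4.1 The threshold is sharp

**Proposition 2** *If $\limsup_{\tau\to0}\sigma(\tau)/\tau^2>0$, then under* **D1** *or* **D2** *the conclusion of Theorem 1 fails for a problem that satisfies all its other hypotheses.*

*Proof* Let $B=[-1,3]\times[-1,1]^{n-1}$ and $f(x)=\epsilon\min(\|x\|^2,\|x-2e_1\|^2)$. Take $x_0=0$ and $\varphi_0=2\epsilon$. By symmetry both sinks have weight $1/2$.

The algorithm completes at most $2\epsilon/\sigma$ iterations. While $\|x_j\|<1/2$, rejected moves would increase $\|x\|$, and forced iterations do not increase it. So $\mathbb E_j\|x_{j+1}\|^2\le\|x_j\|^2+\tau^2/2$. The probability of ever reaching $\|x\|\ge1/2$ is therefore at most $4\epsilon\tau^2/\sigma$. For a small fixed $\epsilon$, this is below $1/4$ along a sequence $\tau\to0$. □

### 4.2 Steepest descent

For $\tau^2\ll\sigma\ll\tau$ the iterates are swept along by the boundary of the level set. We show that, on average, the boundary pushes them in the normal direction. The proof follows the occupation measure method of stochastic averaging [10].

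**Lemma 9** *Let $q$ be an even probability density on $\mathbb R$ with compact support. Let $\lambda$ be a locally finite positive measure on $[0,\infty)$ such that*

$$\int_0^\infty\!\!\int_0^\infty(F(y')-F(y))\,q(y-y')\,dy'\,\lambda(dy)=0$$

*for all continuous $F$ with compact support. Then $\lambda$ is a multiple of Lebesgue measure.*

*Proof* The hypothesis says that $r\lambda=(q*\lambda)\,dy$, where $r(y)=\int_0^\infty q(y-y')\,dy'\ge1/2$. So $\lambda$ has a density $u$. Lebesgue measure satisfies the hypothesis, so we may add it to $\lambda$ and assume $u\ge1$. With primes denoting values at $y'$,

$$\iint(F'-F)(u'-u)\,q(y-y')\,dy\,dy'=0$$

for all bounded measurable $F$ with compact support.

Take $F=\chi^2/u$, where $\chi(y)=\max(1-y/N,0)$. Expanding the product (Picone's identity), we obtain

$$\iint uu'\Big(\frac{\chi'}{u'}-\frac{\chi}{u}\Big)^2q(y-y')\,dy\,dy'=\iint(\chi'-\chi)^2q(y-y')\,dy\,dy'=O(1/N).$$

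Let $N\to\infty$. By Fatou's lemma, $u(y)=u(y')$ for almost all pairs with $q(y-y')>0$. So the periods of $u$ form a set of positive measure. Differences of periods are periods, and by Steinhaus' theorem all small numbers are periods. Hence $u$ is constant. □

**Theorem 2** *Let* **D2** *hold, and let $\tau^2/\sigma\to0$ and $\sigma/\tau\to0$. Let $f$ be continuous on $B$ and $C^3$ in its interior, with $\nabla f(x_0)\ne0$. Suppose that the solution of $\dot X=-\nabla f(X)$, $X(0)=x_0$, stays in $\operatorname{int}B$ and converges to a strict local minimizer $x^*\in\operatorname{int}B$. Then, for every $\varphi_0\ge f(x_0)$, both $\hat x$ and the best iterate converge to $x^*$ in probability.*

*Proof* Take $f(x^*)<a<b<f(x_0)$, with $b$ so small that the well $C$ at level $b$ containing $x^*$ lies in a prescribed neighborhood of $x^*$. The point of the curve at level $a$ belongs to $C$.

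Consider the arc between $x_0$ and that point. For $x$ near the arc, let $\Pi(x)$ be the point where the gradient curve through $x$ meets the level $f(x_0)$. Put $\Phi(x)=\|\Pi(x)-x_0\|^2$. Then $\Phi$ is $C^2$ and $\nabla\Phi^T\nabla f=0$. For small $\eta$, the tube

$$U=\{\Phi<\eta,\ a<f<f(x_0)+\eta\}$$

around the arc has a compact closure in $\operatorname{int}B$, on which $\nabla f\neq0$. Its bottom face lies in $C$.

Let $\theta$ be the first index with $x_\theta\notin U$. By Lemma 5 the algorithm is not blocked before $\theta$, so $\theta\le K/\sigma$ and $\tau^2\theta=o(1)$. Put $y_j=(\varphi_j-f(x_j))/\tau\ge0$. Let $\ell_j=1$ if iteration $j+1$ is unforced. Otherwise let $\ell_j\ge\kappa$ be the probability that a move is acceptable. We define the measure

$$G_\tau=\tau\,\mathbb E\sum_{j<\theta}\ell_j^{-1}\,\delta_{(x_j,y_j)}\qquad\text{on }\overline U\times[0,\infty).$$

*a. The measures are locally bounded.* Summing (3) gives $\tau\,\mathbb E\sum_{j<\theta}\rho_j\le K$. The free increment $\Delta$ in Lemma 5 satisfies $\mathbb E\,e^{\Delta/\tau}\ge1+\kappa'$ for some $\kappa'>0$. Rejections alter this mean by at most $K\rho_j$, so

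$$\mathbb E_j\,e^{-y_{j+1}}\ge(1+\kappa')e^{-y_j}-K\rho_j.$$

This is trivially true in forced iterations. Summing, we obtain $\int e^{-y}\,dG_\tau\le K$. Let $G$ be a vague limit of $G_\tau$ along a subsequence.

*b. The limit is uniform in $y$.* Let $q_x$ be the density of $\nabla f(x)^Td$, which exists by Lemma 3(a). A continuous move is acceptable exactly when $\nabla f(x_j)^Td\le y_j+o(1)$, where the error is uniform. The distribution function of $q_x$ is uniformly continuous, uniformly in $x\in\overline U$. Any other outcome of the iteration leaves $x_j$ fixed and changes $y_j$ by $\sigma/\tau=o(1)$. Thus, for continuous $F$ with compact support,

$$\mathbb E_jF(x_{j+1},y_{j+1})-F(x_j,y_j)=\ell_j^{-1}\big(\mathcal LF(x_j,y_j)+o(1)\mathbf 1_{y_j\le K}\big),$$

$$\mathcal LF(x,y)=\frac12\int_0^\infty(F(x,y')-F(x,y))\,q_x(y-y')\,dy'.$$

The function $\mathcal LF$ is continuous with compact support. We multiply by $\tau$, sum, and pass to the limit to get $\int\mathcal LF\,dG=0$.

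Disintegrate $G=\Lambda(dx)\lambda_x(dy)$ and test with a countable dense family of products $F_1(x)F_2(y)$. By Lemma 9, $\lambda_x$ is a multiple of Lebesgue measure for $\Lambda$-almost every $x$.

*c. There is no sideways drift.* In the same way, and since $\mathbb Ed=0$,

$$\mathbb E_j\Phi(x_{j+1})-\Phi(x_j)=\tau\ell_j^{-1}\big(\psi(x_j,y_j)+o(1)\mathbf 1_{y_j\le K}\big)+O(\tau^2),$$

where $\psi(x,y)=-\frac12\mathbb E\big[\nabla\Phi(x)^Td\ \mathbf 1_{\nabla f(x)^Td>y}\big]$ is continuous with compact support. By the symmetry of $d$,

$$\int_0^\infty\psi(x,y)\,dy=-\tfrac12\,\mathbb E\big[\nabla\Phi^Td\,\max(\nabla f^Td,0)\big]=-\frac{\nabla\Phi^T\nabla f}{4n}=0.$$

So $\int\psi\,dG=0$ for every limit $G$. Hence $\mathbb E\,\Phi(x_\theta)\to0$, and $\mathbb P(\Phi(x_\theta)\ge\eta)\to0$.

*d. The exit is through the bottom.* The martingale part of $f(x_j)$, $j\le\theta$, has variance $O(\tau^2/\sigma)$, so its maximum modulus tends to $0$ in probability. By Lemma 5 the drift per iteration is at most $K\tau^2$. Therefore $f(x_j)\le f(x_0)+o(1)$ for all $j\le\theta$. Together with c, this shows that $f(x_\theta)\le a$ and $x_\theta\in C$, with probability tending to 1.

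When $y_j>K$ we have $\rho_j=0$, and the drift is also at least $-K\tau^2$. Since $f$ has fallen from $f(x_0)$ to $a$, there is a last index $j<\theta$ with $y_j\le K$. It follows that $f(x_\theta)\ge\varphi_j-o(1)$, so $\varphi_\theta\le a+o(1)$. By Lemma 4 all later iterates stay in $C$. The earlier ones have values above $a$, so the best iterate is also in $C$. □

## 5 Examples

### 5.1 Lukšan function

The minimax function (54) in [8] is convex and nonsmooth. Coordinate search with continuous variables solved it in 10% of the runs reported there. On a box this function satisfies **A1** and **A2**, and it has a single sink. By Theorem 1, Algorithm 1 with coordinate directions and $\sigma=o(\tau^2)$ stops near its minimizer with probability tending to 1.

### 5.2 Separable functions

Let $h\in C^3[s,t]$ have only nondegenerate critical points, with $h'(s)<0<h'(t)$. Suppose that $0$ is its unique global minimizer and that $h(0)=0$. Put $\bar h=\max h$, and consider

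$$f(x)=\sum_{j=1}^nh(x^j),\qquad B=[s,t]^n.$$

The Rastrigin function is an example, and **A1**, **A2** hold. The local maximizers of $h$ cut $[s,t]$ into basins $I_0\ni0,I_1,\dots,I_q$, with $q\ge1$.

**Theorem 3** *Let $\varphi_0>f(x_0)+\bar h$ and $\varphi_0\notin\Gamma$. There are constants $K,\alpha>0$, depending only on $h$, such that the global minimizer has weight $\omega(\{0\})\ge1-Ke^{-\alpha n}$. In the regime of Theorem 2, with $x_0$ uniform on $B$, the limit probability of stopping near $0$ is $(|I_0|/(t-s))^n$.*

*Proof* Each product of basins is a *cell*, and it contains one local minimizer $y$. Steepest descent from almost any point of the cell leads to $y$, so the second claim follows from Theorem 2.

The part of a cell in $L(c)$ is star-shaped about $y$. Moving the coordinates of $y$ to $0$ one at a time links $y$ with $0$ at every level above $f(y)+\bar h$. In particular, $0\in C_0$.

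For $y\neq0$, write the infimum of the levels at which $y$ and $0$ are linked as $f(y)+r_y$, where $0<r_y\le\bar h$. Let $v_y(r)$ be the volume of the part of the cell of $y$ in $L(f(y)+r)$. In the product (2) for $M=\{0\}$, the cell of $y$ can contribute to $M^{\gamma+}\setminus M^\gamma$ only when $\gamma=f(y)+r_y$. Hence

$$1-\omega(M)\le\sum_\gamma\frac{|M^{\gamma+}\setminus M^\gamma|}{|M^{\gamma+}|}\le\sum_{y\ne0}\frac{v_y(r_y)}{v_0(r_y+f(y))}.$$

Let $y$ have $k$ nonzero coordinates. Then $f(y)\ge k\delta$, where $\delta$ is the least positive local minimum value of $h$. In each basin, the set where $h$ exceeds its minimum by less than $r$ has length comparable to $\min(\sqrt r,1)$. Fubini's theorem, applied to one coordinate at a time, gives $v_y\le K_0^kv_0$ for a constant $K_0$. Therefore

$$1-\omega(M)\le\sum_{k=1}^n\binom nk(qK_0)^k\sup_{0<r\le\bar h}\frac{v_0(r)}{v_0(r+k\delta)}. \tag{8}$$

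Choose $\lambda>1$ with $\lambda^2<1+\delta/\bar h$. There is $\rho>0$ such that $|x|\le\rho$ implies $\lambda x\in I_0$ and $h(\lambda x)\le(1+\delta/\bar h)h(x)$. A point of $I_0^n$ with $f<\bar h$ has at most $J$ coordinates of modulus above $\rho$, with $J$ independent of $n$. For each choice of $J$ indices that includes those coordinates, we multiply the other coordinates by $\lambda$. For $n\ge J$ and $r\le\bar h$ this gives

$$v_0(r)\le\binom nJ\lambda^{J-n}\,v_0(r+\delta).$$

Choose $\epsilon>0$ so small that $\sum_{k\le\epsilon n}\binom nk(qK_0)^k\le\lambda^{n/2}$ for all $n$. The terms of (8) with $k\le\epsilon n$ then have an exponentially small sum.

For $k>\epsilon n$ we use two volume bounds. Since $h(x)\ge\kappa x^2$ on $I_0$, we have $v_0(\bar h)\le(K/\sqrt n)^n$. Also $v_0(\epsilon n\delta)\ge|\{x\in I_0:h(x)<\epsilon\delta\}|^n$. The sum of these terms is thus at most $(K/\sqrt n)^n$, with a larger $K$. □

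## 6 Conclusion and final remarks

We have found the limit law of the point at which a nonmonotone DSM stops. The condition $\sigma(\tau)=o(\tau^2)$ is exactly the condition for that law to be governed by the volumes of level sets. It then selects local minimizers of nonsmooth mixed-integer problems with a fixed set of directions. In the setting of Theorem 2, the same algorithm gains nothing from a high initial bound.

All our results take $\tau\to0$ with the problem fixed. We give no rate, and the stepsize needed in Theorem 3 and Corollary 1 may be exponentially small in $n$. We have not proved Theorem 2 for a fixed basis. Nor have we identified the limit when $\sigma(\tau)/\tau^2$ tends to a positive constant. We expect it to be a reflected Brownian motion in a shrinking domain, of the kind studied in [4].
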